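\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\def\sR{\mathbb R}
\def\sS{\mathbb S}
\def\D{\mathrm D}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title{The Uniform Polyak--{\L}ojasiewicz Condition in Bilevel Optimization:\\ Strong Convexity in Disguise, at an Exponential Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uniform Polyak--{\L}ojasiewicz (P{\L}) condition is a standard substitute for lower-level strong convexity in bilevel optimization. We study how much more general it is. Our main theorem states that every P{\L} function on $\sR^d$, $d\ne5$, with a Lipschitz gradient and a unique minimizer becomes an exact quadratic after a global bi-Lipschitz change of variables. The distortion depends only on $d$ and the condition number $\kappa$. Consequently, the uniform P{\L} condition survives generic linear perturbations of the upper-level objective if and only if one change of variables makes all penalty functions with small penalty parameter strongly convex. This equivalence has two limits. In every dimension $d\ge4$, some instances require distortion $\exp(\Omega(\sqrt\kappa))$. When minimizers are not unique, no finite distortion need suffice, even in the plane. For arbitrary solution sets we prove a dimension-free rigidity theorem: a slightly penalized lower-level function either keeps half of its P{\L} constant or is not P{\L} at all, and the uniform condition holds exactly when penalization is a bi-Lipschitz change of variables.
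\end{abstract}

\section{Introduction}
Hyperparameter optimization, meta-learning and data cleaning all lead to problems in which one optimization is nested inside another \cite{franceschi}. Given an upper-level function $f$ and a lower-level function $g$, the task is to minimize the hyperobjective
\begin{equation}\label{p:hyper}
\varphi(x):=\min_{y\in Y^*(x)}f(x,y),\qquad Y^*(x):=\argmin_{y\in\sR^{d_y}}g(x,y),\qquad x\in\sR^{d_x}.
\end{equation}

The classical theory requires $g$ to be strongly convex in $y$ \cite{ghadimi}. Kwon et al.\ \cite{kwon} replaced this by a requirement on the penalty functions $g_\sigma:=g+\sigma f$. In the form given in \cite{chen}, they must satisfy the Polyak--{\L}ojasiewicz (P{\L}) inequality in $y$ with one constant for all small $\sigma\ge0$. Under this \emph{uniform P{\L} condition}, $\varphi$ is differentiable, and an $\epsilon$-stationary point can be found with $\widetilde{\mathcal O}(\ell\kappa^4\epsilon^{-2})$ first-order queries \cite{chen}, where $\ell$ is a smoothness bound and $\kappa$ is the condition number. Shi et al.\ \cite{shi} obtained the same bound with adaptive stepsizes.

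Much less is known about which problems these guarantees cover. Shi et al.\ verify the condition for three examples. Each of them is strongly convex once the directions that affect neither objective are discarded. They also prove that the condition forces $f(x,\cdot)$ to be constant on $Y^*(x)$ \cite[Lemma 4.3]{shi}, which suggests that it is rigid. Nonconvex examples can be produced by reparametrization: if $\Psi$ is a bi-Lipschitz diffeomorphism and $h\circ\Psi$ is strongly convex, then $h$ is P{\L}. Versions of this observation underlie hidden convexity \cite{fatkhullin} and the tangent-kernel criterion for the P{\L} inequality \cite{liu}. This leads to the question studied here.
\begin{quote}
\emph{Is every uniformly P{\L} problem a strongly convex problem in other coordinates? If so, how distorted must those coordinates be?}
\end{quote}

The closest earlier results concern a single P{\L} function. Rebjock and Boumal \cite{rebjock} showed that the minimizers of a $C^2$ P{\L} function form a manifold, with positive curvature in the normal directions. Criscitiello, Rebjock and Boumal \cite{criscitiello} and Ben Nejma \cite{bennejma} showed that a bounded solution set is then a point, near which the function is strongly convex. Boumal, Criscitiello and Rebjock \cite{boumal} proved that every $C^\infty$ P{\L} function is a nonlinear sum of squares. They also proved that a diffeomorphism turns it into a convex quadratic if its solution set is diffeomorphic to a Euclidean space. Earlier, Gr\"une, Sontag and Wirth \cite{grune} straightened Lyapunov functions by homeomorphisms, using the fact that their level sets are spheres.

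These global normal forms do not bound the change of variables, so they do not characterize the P{\L} inequality. For instance, $\log(1+y^2)$ becomes a quadratic after a diffeomorphism of $\sR$, but it is not P{\L}. Bounds are also essential for Problem \eqref{p:hyper}: an uncontrolled change of variables can destroy the smoothness of $f$, so that convexifying $g$ need not convexify any $g_\sigma$ with $\sigma>0$. Table \ref{table1} compares these results with ours.

\begin{table}[ht]
\centering\small
\caption{Normal forms for a P{\L} function on $\sR^d$ with a unique minimizer. Our upper bound requires $d\ne5$, and our lower bound requires $d\ge4$.}
\label{table1}
\begin{tabular}{cccc}
\hline
Result & Regularity & Region & Distortion\\
\hline
\cite{rebjock,bennejma} & $C^2$ & near the minimizer & no change of variables\\
\cite{boumal} & $C^\infty$ & $\sR^d$ & not controlled\\
Theorem \ref{thm:normal} & Lipschitz gradient & $\sR^d$ & bounded in terms of $d$ and $\kappa$\\
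Theorem \ref{thm:exp} & $C^\infty$ & $\sR^d$ & $\exp(\Omega(\sqrt\kappa))$ can be necessary\\
\hline
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{enumerate}[(i)]
\item For functions on $\sR^d$, $d\ne5$, with a Lipschitz gradient and a unique minimizer, the P{\L} inequality is equivalent to strong convexity in bi-Lipschitz coordinates (Theorem \ref{thm:normal}). It follows that the bilevel problems for which the uniform P{\L} condition is stable are exactly those that are strongly convex in such coordinates (Corollary \ref{cor:stable}).

\item Quantitatively, the P{\L} class is exponentially larger. Making a P{\L} function convex, by a change of variables or of Riemannian metric, can require distortion $\exp(\Omega(\sqrt\kappa))$ (Theorem \ref{thm:exp}). With a curve of minimizers, a uniformly P{\L} problem may have no bi-Lipschitz convexification (Theorem \ref{thm:curve}).

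\item For every solution set and every dimension, the word ``uniform'' is redundant. If a penalty function with $\sigma\le(40\kappa)^{-2}$ is P{\L} at all, its constant is at least half that of $g$. The uniform condition holds exactly when the penalty functions are bi-Lipschitz reparametrizations of $g$, up to additive constants (Theorem \ref{thm:rigid}).
\end{enumerate}

\section{Preliminaries}
This section fixes the setting and states the known results that we use.

\subsection{Definitions and assumptions}
For $h:\sR^d\to\sR$, write $h^*:=\inf h$ and $X_h^*:=\argmin h$. Write $g_\sigma^*(x):=\inf_yg_\sigma(x,y)$ and $g^*:=g_0^*$. The unit sphere of $\sR^d$ is denoted by $\sS$.

\begin{definition}[P{\L} condition]
A $C^1$ function $h$ is $\mu$-P{\L}, where $\mu>0$, if $h^*>-\infty$ and $2\mu(h(y)-h^*)\le\|\nabla h(y)\|^2$ for all $y$. It is P{\L} if this holds for some $\mu>0$.
\end{definition}

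\begin{definition}[Distortion]
A bi-Lipschitz map is a bijection $\Psi:\sR^d\to\sR^d$ such that $\Psi$ and $\Psi^{-1}$ are Lipschitz. Its distortion is $\Lip(\Psi)\Lip(\Psi^{-1})$.
\end{definition}

We use smoothness conditions as in \cite{chen,shi}, but impose the P{\L} inequality only on $g$.

\begin{assumption}\label{ass:basic}
There are constants $0<\mu\le\ell$, with $\kappa:=\ell/\mu$, such that:
\begin{enumerate}[(i)]
\item $g(x,\cdot)$ is $\mu$-P{\L} for every $x$;
\item $f(x,\cdot)$, $\nabla_yf(x,\cdot)$ and $\nabla^2_{yy}f(x,\cdot)$ are $\ell$-Lipschitz for every $x$;
\item $\nabla g$ and $\nabla^2g$ are $\ell$-Lipschitz in $(x,y)$.
\end{enumerate}
\end{assumption}

\begin{definition}[Uniform P{\L} condition]
The pair $(f,g)$ is uniformly P{\L} at $x$ if there are $\bar\sigma,\bar\mu>0$ such that $g_\sigma(x,\cdot)$ is $\bar\mu$-P{\L} for all $\sigma\in[0,\bar\sigma]$. It is uniformly P{\L} if $\bar\sigma$ and $\bar\mu$ can be chosen independently of $x$. It is stably uniformly P{\L} at $x$ if $(f+\langle c,y\rangle,g)$ is uniformly P{\L} at $x$ for a set of vectors $c$ of positive Lebesgue measure.
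\end{definition}

\subsection{Preliminary results}
The first lemma is the classical length estimate for gradient flow; see \cite{otto,karimi}.

\begin{lemma}\label{lem:flow}
Let $h$ be $\mu$-P{\L} with a locally Lipschitz gradient. There is a continuous retraction $p_h:\sR^d\to X_h^*$ with
\[
\|p_h(y)-y\|\le\sqrt{2(h(y)-h^*)/\mu}\le\|\nabla h(y)\|/\mu .
\]
In particular, $X_h^*$ is nonempty and contractible.
\end{lemma}
Indeed, along $\dot y=-\nabla h(y)$ the quantity $\sqrt{2(h-h^*)/\mu}$ decays exponentially and decreases at rate at least $\|\dot y\|$. The flow maps therefore converge locally uniformly, and $p_h$ is their limit.

\begin{lemma}[\cite{rebjock}]\label{lem:mb}
If $h$ is $C^2$ and $\mu$-P{\L}, then $X_h^*$ is a $C^1$ submanifold without boundary. At each $y\in X_h^*$, its tangent space is $\ker\nabla^2h(y)$, and all nonzero eigenvalues of $\nabla^2h(y)$ are at least $\mu$.
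\end{lemma}

\begin{lemma}[{\cite[proof of Lemma 4.3]{shi}}]\label{lem:const}
Under Assumption \ref{ass:basic}, if $\sigma>0$ and $g_\sigma(x,\cdot)$ is $\bar\mu$-P{\L}, then $|f(x,y_1)-f(x,y_2)|\le\sigma\ell^2/(2\bar\mu)$ for all $y_1,y_2\in Y^*(x)$.
\end{lemma}

We also need two facts from differential topology.

\begin{lemma}\label{lem:top}
Let $d\ne5$.
\begin{enumerate}[(i)]
\item If $\Sigma$ is a closed smooth manifold and $\sR\times\Sigma$ is diffeomorphic to $\sR\times\sS$, then $\Sigma$ is diffeomorphic to $\sS$.
\item The diffeomorphisms of $\sS$ fall into finitely many isotopy classes.
\end{enumerate}
\end{lemma}
In (i), $\Sigma$ is $h$-cobordant to $\sS$. The claim follows from the $h$-cobordism theorem \cite{smale62} for $d\ge6$, from Perelman's theorem \cite{morgan} for $d=4$, and from the classification of manifolds of dimension at most two otherwise. Part (ii) is elementary for $d\le2$, and is proved in \cite{smale59} for $d=3$ and in \cite{cerf68} for $d=4$. For $d\ge6$, the orientation-preserving classes form the group of homotopy $d$-spheres \cite{cerf70}, which is finite \cite{km}. By smoothing, $C^1$ and $C^\infty$ diffeomorphisms have the same isotopy classes \cite{hirsch}.

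\section{The Structure of Uniformly P{\L} Problems}
\label{sec:main}
We first relate the penalty functions to $g$. We then give the normal form for $g$ and show where it stops.

\subsection{Rigidity of the penalty functions}
The following theorem holds for arbitrary solution sets. Its proof is in Section \ref{sec:rigid}.

\begin{theorem}\label{thm:rigid}
Suppose that Assumption \ref{ass:basic} holds. Fix $x$ and let $\sigma_0:=(40\kappa)^{-2}$. There is a numerical constant $C$ such that:
\begin{enumerate}[(i)]
\item For each $\sigma\in[0,\sigma_0]$, the function $g_\sigma(x,\cdot)$ is either $(\mu/2)$-P{\L} or not P{\L} with any constant. The first alternative holds whenever $Y^*(x)$ is a singleton.
\item Let $0<\bar\sigma\le\sigma_0$. The functions $g_\sigma(x,\cdot)$, $\sigma\in[0,\bar\sigma]$, are all P{\L} if and only if there are bi-Lipschitz maps $T_\sigma$ with
\[
g_\sigma(x,T_\sigma(y))-g_\sigma^*(x)=g(x,y)-g^*(x)\qquad\text{for all }y\text{ and }\sigma\in[0,\bar\sigma].
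\]
In that case one can take $\Lip(T_\sigma^{\pm1})\le\exp(C\kappa^4\sigma)$.
\item For every $x'$ there is a bi-Lipschitz map $T$ with $g(x',T(y))-g^*(x')=g(x,y)-g^*(x)$ for all $y$, and $\Lip(T^{\pm1})\le\exp(C\kappa^4\|x-x'\|)$.
\end{enumerate}
\end{theorem}

Thus, for small $\sigma$ and up to additive constants, all inner problems of a uniformly P{\L} pair are one function written in different coordinates. It remains to identify that function.

\subsection{Hidden strong convexity}
Our main theorem applies to P{\L} functions in general. Its first assertion needs no second derivatives. The proof is in Section \ref{sec:normal}.

\begin{theorem}\label{thm:normal}
Let $d\ne5$ and $\Lambda\ge1$. There is a constant $K=K(d,\Lambda)\ge1$ with the following property. If $h:\sR^d\to\sR$ is $\mu$-P{\L}, has a $\Lambda\mu$-Lipschitz gradient and has a unique minimizer, then there is a bi-Lipschitz map $\Psi$ such that
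\begin{equation}\label{eq:normal}
h(\Psi(u))=h^*+\frac\mu2\|u\|^2\quad\text{for all }u\in\sR^d,\qquad \Lip(\Psi^{\pm1})\le K .
\end{equation}
If, in addition, $\nabla^2h$ is $\rho$-Lipschitz, then $\Psi$ can be chosen to be a $C^1$ diffeomorphism with $\Lip(\D\Psi)\le K\rho/\mu$.
\end{theorem}

Conversely, a $C^1$ function satisfying \eqref{eq:normal} is $(\mu/K^2)$-P{\L} and has a unique minimizer. Equation \eqref{eq:normal} also writes $h-h^*$ as a least-squares loss whose residual map has a uniformly well-conditioned Jacobian almost everywhere. For unique minimizers, this is a converse to the tangent-kernel criterion of \cite{liu}.

\begin{remark}
Dimension five is excluded because Lemma \ref{lem:top} is unavailable for the four-sphere. In that case the theorem still applies to $h(y)+\frac\mu2s^2$ on $\sR^6$.
\end{remark}

The bound on $\D\Psi$ allows a single change of variables to serve all small $\sigma$. This gives the following characterization, proved in Section \ref{sec:stable}.

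\begin{corollary}\label{cor:stable}
Suppose that Assumption \ref{ass:basic} holds and $d_y\ne5$, and let $K=K(d_y,\kappa)$. For each $x$, the following are equivalent:
\begin{enumerate}[(a)]
\item $(f,g)$ is stably uniformly P{\L} at $x$;
\item $Y^*(x)$ is bounded;
\item $Y^*(x)$ is a singleton;
\item there is a $C^1$ diffeomorphism $\Psi$ of $\sR^{d_y}$, with $\Lip(\Psi^{\pm1})\le K$ and $\Lip(\D\Psi)\le K\kappa$, such that $g_\sigma(x,\Psi(\cdot))$ is $(\mu/2)$-strongly convex for every $\sigma\in[0,(2K\kappa)^{-2}]$.
\end{enumerate}
If these statements fail, then for every $c$ outside one affine hyperplane and all sufficiently small $\sigma>0$, the function $y\mapsto g_\sigma(x,y)+\sigma\langle c,y\rangle$ is not P{\L}.
\end{corollary}
The equivalence of (b) and (c) is due to \cite{criscitiello,bennejma}.

\subsection{Limits of convexification}
One might hope that $K$ is polynomial in the condition number. Bounds such as those in \cite{chen,shi} could then be explained by strong convexity in the new coordinates. The next theorem rules this out, even in fixed dimension. Its proof is in Section \ref{sec:exp}.

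\begin{theorem}\label{thm:exp}
For each $d\ge4$ there is $c>0$ such that the following holds for all sufficiently large $\kappa$. There is a $C^\infty$, $1$-P{\L} function $h$ on $\sR^d$, with a unique minimizer and with $\kappa$-Lipschitz gradient and Hessian, such that:
\begin{enumerate}[(i)]
\item every bi-Lipschitz map $\Psi$ for which $h\circ\Psi$ is quasi-convex has distortion at least $e^{c\sqrt\kappa}$;
\item if $h$ is geodesically convex for a smooth Riemannian metric $\mathfrak m$ with $\|v\|\le\|v\|_{\mathfrak m}\le K\|v\|$ everywhere, then $K\ge e^{c\sqrt\kappa}$.
\end{enumerate}
\end{theorem}

The function $g(x,y)=h(y-x)$ satisfies Assumption \ref{ass:basic} with $\mu=1$ and $\ell=3\kappa$. By Theorem \ref{thm:rigid}(i), it forms a uniformly P{\L} pair with every admissible $f$.

When minimizers are not unique, the natural model is a convex quadratic with a kernel, as in \cite[Example 2.1]{shi}. This model does not exhaust the class. The proof is in Section \ref{sec:curve}.

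\begin{theorem}\label{thm:curve}
There is a $C^\infty$ uniformly P{\L} pair with $d_x=d_y=2$ that satisfies Assumption \ref{ass:basic} and has the following property. For every $x$ and every bi-Lipschitz map $\Psi$, the function $g(x,\Psi(\cdot))$ is not quasi-convex.
\end{theorem}

\section{Theoretical Proofs}
We now prove the results of Section \ref{sec:main}. The positive constants $C$ and $c$ may change from line to line.

\subsection{Preparatory Lemmas}
The first lemma is a quantitative form of Moser's path method \cite{moser}. In it, $\nabla$ denotes differentiation in $y$ and $C$ is numerical.

\begin{lemma}\label{lem:transport}
Let $h_\tau(y)$ be $C^1$ in $(\tau,y)\in[0,\bar\tau]\times\sR^d$, and let $q:=\partial_\tau h$. Suppose that each $h_\tau$ is $(\mu/2)$-P{\L}, that $\|\nabla^2h\|\le2\ell$ and $\|\nabla q\|\le\ell$, and that $\nabla^2h$ and $\nabla q$ are $3\ell$-Lipschitz in $(\tau,y)$. Then there are bi-Lipschitz maps $T_\tau$ with
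\[
h_\tau(T_\tau(y))-h_\tau^*=h_0(y)-h_0^*,\qquad\Lip(T_\tau^{\pm1})\le\exp(C\kappa^4\tau).
\]
\end{lemma}
\begin{proof}
Put $\psi(\tau)=h_\tau^*$, $S_\tau=\argmin h_\tau$ and $Z=\{(\tau,y):y\in S_\tau\}$. If $y\in S_\tau$, then $\|\nabla h_{\tau'}(y)\|\le\ell|\tau'-\tau|$. The P{\L} inequality and Lemma \ref{lem:flow} give
\[
0\le h_{\tau'}(y)-\psi(\tau')\le\ell^2|\tau'-\tau|^2/\mu,\qquad\dist(y,S_{\tau'})\le2\kappa|\tau'-\tau|.
\]
The first bound shows that $\psi'(\tau)=q(\tau,y)$ on $Z$, and the second then shows that $\psi'$ is continuous. In particular, $q(\tau,\cdot)$ is constant on $S_\tau$. By Lemma \ref{lem:mb}, $\nabla q$ lies in the range of $\nabla^2h$ on $Z$. Hence $W:=-(\nabla^2h)^\dagger\nabla q$ satisfies
\begin{equation}\label{eq:W}
\nabla q+\nabla^2h\,W=0,\qquad\|W\|\le2\kappa\qquad\text{on }Z .
\end{equation}
The inequality $\|A^\dagger-B^\dagger\|\le3\max\{\|A^\dagger\|^2,\|B^\dagger\|^2\}\|A-B\|$ of \cite{wedin} shows that $W$ is $C\kappa^2$-Lipschitz on $Z$. By Kirszbraun's theorem, extend it to $[0,\bar\tau]\times\sR^d$ with the same Lipschitz constant.

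Define $e:=q-\psi'+\langle\nabla h,W\rangle$ and $\varrho:=\dist(y,S_\tau)$. We have $\mu\varrho/2\le\|\nabla h\|\le2\ell\varrho$. The function $e$ is continuous, vanishes on $Z$, and is locally Lipschitz in $y$. For almost every $y$,
\[
\nabla e=\nabla q+\nabla^2h\,W+(\D_yW)^\top\nabla h .
\]
Comparing with \eqref{eq:W} at a nearest point of $S_\tau$ gives $\|\nabla e\|\le C\ell\kappa^2\varrho$, and therefore $|e|\le C\ell\kappa^2\varrho^2$.

Set $V:=-e\nabla h/\|\nabla h\|^2$ off $Z$ and $V:=0$ on $Z$. Since $\|V\|\le C\kappa^3\|\nabla h\|/\mu$, this field is continuous. For almost every $y\notin S_\tau$,
\[
\|\D_yV\|\le\frac{\|\nabla e\|}{\|\nabla h\|}+\frac{|e|\,\|\nabla^2h\|}{\|\nabla h\|^2}\le C\kappa^4 .
\]
Thus $W+V$ is continuous and $C\kappa^4$-Lipschitz in $y$. By Gr\"onwall's inequality, its flow $T_\tau$ has the stated Lipschitz bounds. Finally, $q-\psi'+\langle\nabla h,W+V\rangle=0$ both on and off $Z$, so $h_\tau(T_\tau(y))-\psi(\tau)$ is constant in $\tau$.
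\end{proof}

The next two lemmas turn Lemma \ref{lem:top} into uniform bounds. Using compactness to reduce infinitely many scales to finitely many models is an idea from quasiconformal extension theory; see \cite{tukia}.

Say that a family $(\gamma_\tau)$ of $C^1$ diffeomorphisms of $\sS$, indexed by a unit interval, has \emph{size at most $M$} if the map $(\tau,\theta)\mapsto\gamma_\tau(\theta)$ has $C^{1,1}$ norm at most $M$ and $\|(\D\gamma_\tau)^{-1}\|\le M$ everywhere. A single diffeomorphism is treated as a constant family. Composition, inversion and a fixed smooth reparametrization of $\tau$ send families of bounded size to families of bounded size.

\begin{lemma}\label{lem:isotopy}
For all $d$ and $M$ there is $M'$ such that every diffeomorphism of $\sS$ that has size at most $M$ and is isotopic to the identity is joined to the identity by a family of size at most $M'$.
\end{lemma}
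\begin{proof}
Let $\mathcal G$ be the set of these diffeomorphisms. Their inverses are uniformly Lipschitz, and isotopy classes are open and closed in the $C^1$ topology. By the Arzel\`a--Ascoli theorem, $\mathcal G$ is compact in that topology.

Around each element of $\mathcal G$, choose a ball $\mathcal U\subset C^1(\sS,\sR^d)$ so small that the following holds for all $w\in\mathcal U$: we have $\|w\|\ge1/2$ pointwise, and $w/\|w\|$ is a diffeomorphism whose inverse has derivative bounded by $2M$. Fix a smooth diffeomorphism $\bar\gamma\in\mathcal U$ and a smooth isotopy from the identity to $\bar\gamma$. To reach $\gamma\in\mathcal U\cap\mathcal G$, follow this isotopy and then the normalization of $(1-\tau)\bar\gamma+\tau\gamma$, making both stationary near their endpoints. The size of the resulting family is bounded independently of $\gamma\in\mathcal U\cap\mathcal G$. Finitely many such balls cover $\mathcal G$.
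\end{proof}

Let $\mathcal H$ be the set of functions $h$ on $\sR^d$ satisfying
\[
h(0)=0,\qquad\Lip(\nabla h)\le\Lambda,\qquad\|y\|^2\le2h(y)\le\|\nabla h(y)\|^2\quad\text{for all }y.
\]
This set is compact in $C^1_{\rm loc}$ and invariant under the rescalings $h\mapsto\lambda^{-2}h(\lambda\,\cdot)$, $\lambda>0$. For $h\in\mathcal H$, put $r:=\sqrt{2h}$. Then $\|y\|\le r(y)\le\sqrt\Lambda\|y\|$, and $\|\nabla r\|\ge1$ away from the origin. On each compact subset of $\sR^d\setminus\{0\}$, these functions $r$ are uniformly bounded in $C^{1,1}$.

An \emph{$M$-chart for $h$ over $[a,b]\subset(0,\infty)$} is a $C^{1,1}$ diffeomorphism $\Psi$ from $\{a\le\|u\|\le b\}$ onto $\{a\le r\le b\}$ such that
\begin{equation}\label{eq:chart}
r(\Psi(u))=\|u\|,\qquad\|(\D\Psi(u))^{\pm1}\|\le M,\qquad\|\D^2\Psi(u)\|\le M/\|u\|\ \text{ a.e.}
\end{equation}
These conditions are invariant under rescaling.

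\begin{lemma}\label{lem:chart}
If $d\ne5$, there is $M=M(d,\Lambda)$ such that every $h\in\mathcal H$ has an $M$-chart over $[1/2,2]$.
\end{lemma}
\begin{proof}
Fix $h_0\in\mathcal H$ and let $r_0=\sqrt{2h_0}$. Smooth functions are dense in the strong $C^1$ topology \cite[Chapter 2]{hirsch}, so there is a smooth $\tilde r$ on $\sR^d\setminus\{0\}$ with
\[
|\tilde r-r_0|\le r_0/10,\qquad\|\nabla\tilde r-\nabla r_0\|\le1/10 .
\]
It is a proper submersion onto $(0,\infty)$. The flow of $X=\nabla\tilde r/\|\nabla\tilde r\|^2$ therefore identifies $(0,\infty)\times\tilde r^{-1}(1)$ with $\sR^d\setminus\{0\}$. By Lemma \ref{lem:top}(i), $\tilde r^{-1}(1)$ is diffeomorphic to $\sS$. We obtain a smooth diffeomorphism $E:(0,\infty)\times\sS\to\sR^d\setminus\{0\}$ with
\[
\tilde r(E(s,\theta))=s,\qquad\partial_s(r_0\circ E)=\langle\nabla r_0,X\rangle\ge8/9 .
\]

For all $h$ in a neighborhood of $h_0$ in $\mathcal H$, we have $|r-r_0|\le1/10$ on $\{\|y\|\le5\}$ and $\partial_s(r\circ E)\ge1/2$ on $[1/4,4]\times\sS$. The first bound implies that $\{1/2\le r\le2\}\subset E((1/4,4)\times\sS)$, that $r\circ E<1/2$ at $s=1/4$, and that $r\circ E>2$ at $s=4$. Hence, for $t\in[1/2,2]$, the equation $r(E(s,\theta))=t$ has a unique solution $s(t,\theta)$, and $\Psi(t\theta):=E(s(t,\theta),\theta)$ is a chart. By implicit differentiation, its bounds depend only on $E$ and $\Lambda$. Finitely many of these neighborhoods cover $\mathcal H$.
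\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}\label{sec:rigid}
\begin{proof}
We suppress $x$ in (i) and (ii). Let $S=\argmin g$ and $S_\sigma=\argmin g_\sigma$. By Lemmas \ref{lem:flow} and \ref{lem:mb}, $S$ is a connected manifold without boundary. Let $m$ be its dimension and let $p=p_g$. Since $\nabla g=-\sigma\nabla f$ on $S_\sigma$,
\begin{equation}\label{eq:close}
\|p(y')-y'\|\le\kappa\sigma\qquad(y'\in S_\sigma).
\end{equation}

\emph{Step 1: the solution set cannot shrink.} Suppose that $g_\sigma$ is $\mu'$-P{\L} for some $\mu'>0$, and let $p'=p_{g_\sigma}$. Since $\|\nabla g_\sigma\|\le\sigma\ell$ on $S$, the map $p':S\to S_\sigma$ moves points by at most $\sigma\ell/\mu'$. The homotopy
\[
(t,y)\mapsto p\bigl((1-t)y+tp'(y)\bigr),\qquad(t,y)\in[0,1]\times S,
\]
joins the identity of $S$ to $p\circ p'$. By Lemma \ref{lem:flow}, it moves points by at most $(1+\kappa)\sigma\ell/\mu'$. The sets $S$ and $S_\sigma$ are closed, so this homotopy and the maps $p'|_S$ and $p|_{S_\sigma}$ are proper.

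It follows that $p\circ p'$ induces the identity on the compactly supported cohomology $H_c^m(S;\mathbb Z_2)=\mathbb Z_2$. This has two consequences. First, $H^m_c(S_\sigma;\mathbb Z_2)\ne0$, so the connected manifold $S_\sigma$ has dimension at least $m$. Second, $p\circ p'$ has degree one modulo two and is therefore onto. With \eqref{eq:close}, this gives
\begin{equation}\label{eq:onto}
\dist(y,S_\sigma)\le\kappa\sigma\qquad(y\in S).
\end{equation}

Let $y'\in S_\sigma$ and $H=\nabla^2g_\sigma(y')$. By \eqref{eq:close},
\[
\|H-\nabla^2g(p(y'))\|\le2\ell\kappa\sigma\le\mu/800 .
\]
Thus $H$ has $d_y-m$ eigenvalues that are at least $\mu_1:=(1-1/800)\mu$. By Lemma \ref{lem:mb} and $\dim S_\sigma\ge m$, all its other eigenvalues are zero.

If $S$ is a singleton, these conclusions hold without assuming that $g_\sigma$ is P{\L}. Indeed, $g$ grows quadratically and $f$ is Lipschitz, so $S_\sigma\ne\emptyset$. Then \eqref{eq:close} gives \eqref{eq:onto}, and $H\succeq\mu_1I$ because $m=0$.

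\emph{Step 2: the P{\L} constant.} Given $y$, let $y'$ be a nearest point of $S_\sigma$, and put $z=y-y'$ and $\varrho=\|z\|$. Then $z\perp\ker H$.

If $\varrho\le1/(40\kappa)$, let $a=\|Hz\|\ge\mu_1\varrho$. Since $\nabla^2g_\sigma$ is $2\ell$-Lipschitz and $\ell\varrho\le\mu/40$,
\[
\|\nabla g_\sigma(y)\|\ge a-\ell\varrho^2\ge0.9a,\qquad g_\sigma(y)-g_\sigma^*\le\frac{a^2}{2\mu_1}+\frac{\ell\varrho^3}3\le\frac{0.6a^2}\mu .
\]
If $\varrho>1/(40\kappa)$, then $\kappa\sigma\le\varrho/40$. Let $a=\|\nabla g(y)\|$. By Lemma \ref{lem:flow} and \eqref{eq:onto}, $a\ge\mu(\varrho-\kappa\sigma)\ge39\mu\varrho/40$, and hence $\sigma\ell\le a/39$. Therefore
\[
\|\nabla g_\sigma(y)\|\ge a-\sigma\ell\ge0.9a,\qquad g_\sigma(y)-g_\sigma^*\le g(y)-g^*+\sigma\ell\varrho\le\frac{0.6a^2}\mu .
\]
In both cases $\mu(g_\sigma(y)-g_\sigma^*)\le\|\nabla g_\sigma(y)\|^2$. This proves (i).

\emph{Step 3: the changes of variables.} If all $g_\sigma$ with $\sigma\le\bar\sigma$ are P{\L}, then they are $(\mu/2)$-P{\L} by (i), and Lemma \ref{lem:transport} applies to $h_\tau=g+\tau f$. Conversely, the identity in (ii) gives $\|\nabla g(y)\|\le\Lip(T_\sigma)\|\nabla g_\sigma(T_\sigma(y))\|$ by comparing difference quotients. Hence $g_\sigma$ is P{\L}. For (iii), apply Lemma \ref{lem:transport} to $h_\tau=g(x+\tau v,\cdot)$, where $v$ is the unit vector in the direction of $x'-x$.
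\end{proof}

\subsection{Proof of Theorem \ref{thm:normal}}\label{sec:normal}
Transporting one level set by gradient flow gives a normal form, but distortion can accumulate from scale to scale. We instead choose a new chart at each dyadic scale and correct the mismatch between neighbors.

\begin{proof}
Translate the minimizer to the origin and replace $h$ by $(h-h^*)/\mu$. By Lemma \ref{lem:flow}, $h\in\mathcal H$. All bounds in this proof depend only on $d$ and $\Lambda$.

\emph{Step 1: charts at every scale.} For $j\in\mathbb Z$, apply Lemma \ref{lem:chart} to $4^{-j}h(2^j\,\cdot)$ and rescale. This gives an $M$-chart $\Psi_j$ for $h$ over $[2^{j-1},2^{j+1}]$. On the overlap of consecutive charts,
\begin{equation}\label{eq:transition}
\Psi_j(2^j\tau\theta)=\Psi_{j+1}\bigl(2^j\tau\,\gamma_{j,\tau}(\theta)\bigr),\qquad\tau\in[1,2],\ \theta\in\sS,
\end{equation}
for a family of diffeomorphisms $(\gamma_{j,\tau})_\tau$ of $\sS$. By \eqref{eq:chart}, its size is bounded independently of $j$.

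\emph{Step 2: removing the isotopy classes.} By Lemma \ref{lem:top}(ii), we may fix a finite set $\mathcal R$ of smooth diffeomorphisms of $\sS$, depending only on $d$, that contains the identity and represents every isotopy class. Put $a_0=\mathrm{id}$. Choose $a_j\in\mathcal R$ recursively, in both directions, so that $a_{j+1}^{-1}\circ\gamma_{j,1}\circ a_j$ is isotopic to the identity for all $j$. Replace $\Psi_j(t\theta)$ by $\Psi_j(t\,a_j(\theta))$.

Because $\mathcal R$ is finite, the new charts and their transition families are still bounded independently of $j$. We keep the same notation for them. Every $\gamma_{j,1}$ is now isotopic to the identity.

\emph{Step 3: gluing.} Lemma \ref{lem:isotopy} gives families $(I_{j,s})_{s\in[0,1]}$ of uniformly bounded size with $I_{j,0}=\mathrm{id}$ and $I_{j,1}=\gamma_{j,1}$. Fix smooth maps $\xi:[1,2]\to[1,2]$ and $\nu:[1,2]\to[0,1]$ such that $(\xi(\tau),\nu(\tau))=(\tau,0)$ near $\tau=1$ and $(\xi(\tau),\nu(\tau))=(1,1)$ near $\tau=2$. Define
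\[
\Psi(2^j\tau\theta):=\Psi_{j+1}\Bigl(2^j\tau\;\gamma_{j,\xi(\tau)}\circ I_{j,\nu(\tau)}^{-1}(\theta)\Bigr),\qquad\tau\in[1,2].
\]
By \eqref{eq:transition}, this equals $\Psi_j$ near $\tau=1$, and it equals $\Psi_{j+1}$ near $\tau=2$. The pieces therefore join to a $C^1$ diffeomorphism of $\sR^d\setminus\{0\}$ that satisfies \eqref{eq:chart} with a single constant $K$.

Set $\Psi(0)=0$. Since $\|y\|\le r(y)\le\sqrt\Lambda\|y\|$, both $\Psi$ and $\Psi^{-1}$ are continuous at the origin. Integrating their derivatives along segments shows that they are $K$-Lipschitz. The identity $r(\Psi(u))=\|u\|$ is \eqref{eq:normal}.

\emph{Step 4: Lipschitz Hessians.} If $\rho=0$, a linear $\Psi$ suffices. Otherwise, rescale $h$ by $\lambda=\varepsilon\mu/\rho$, so that its Hessian is $\varepsilon$-Lipschitz. Here $\varepsilon=\varepsilon(\Lambda)>0$ is chosen below. Let $H=\nabla^2h(0)$, so that $I\preceq H\preceq\Lambda I$, and put
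\[
e(y):=\frac{2h(y)-y^\top Hy}{y^\top Hy},\qquad F(y):=\sqrt{1+e(y)}\,H^{1/2}y,\qquad F(0):=0 .
\]
Then $\|F\|=r$. Taylor's theorem gives $\|\D^ke(y)\|\le C\varepsilon\|y\|^{1-k}$ for $k=0,1,2$, with $C=C(\Lambda)$. For small $\varepsilon$ and $0<\|y\|\le3$, it follows that
\[
\|\D F(y)-H^{1/2}\|\le C\varepsilon\|y\|\le1/2,\qquad\|\D^2F(y)\|\le C\varepsilon .
\]
So $F$ is a $C^{1,1}$ embedding of the ball of radius $3$, with $\|(\D F)^{-1}\|\le2$. It acts on rays from the origin as $H^{1/2}$ does, and $r\ge3$ on the boundary of this ball. Hence it maps $\{r\le2\}$ onto $\{\|u\|\le2\}$.

Take $\Psi_0=F^{-1}$ in Step 1, carry out Steps 2 and 3 for $j\ge0$ only, and set $\Psi=F^{-1}$ on the unit ball. This is consistent because $a_0=\mathrm{id}$. Now $\D\Psi$ is Lipschitz on all of $\sR^d$, with a constant depending only on $d$ and $\Lambda$. Undoing the rescaling divides that constant by $\lambda$ and leaves $\Lip(\Psi^{\pm1})$ unchanged. Enlarging $K$ completes the proof.
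\end{proof}

\subsection{Proof of Corollary \ref{cor:stable}}\label{sec:stable}
\begin{proof}
A compact contractible manifold without boundary is a point. Thus Lemmas \ref{lem:flow} and \ref{lem:mb} give (b)$\Leftrightarrow$(c). Clearly (d) implies (c).

Assume (c), and take $\Psi$ from Theorem \ref{thm:normal} with $\Lambda=\kappa$ and $\rho=\ell$. The gradient of $f(x,\Psi(\cdot))$ is Lipschitz with constant $\ell K^2+\ell K\kappa\le2\mu K^2\kappa^2$. Since $g(x,\Psi(u))=g^*(x)+\frac\mu2\|u\|^2$, statement (d) follows. Moreover, for every $c$, the pair $(f+\langle c,y\rangle,g)$ satisfies Assumption \ref{ass:basic} with $\ell+\|c\|$ in place of $\ell$. Theorem \ref{thm:rigid}(i) then gives (a).

Finally, suppose that $y_1\ne y_2$ belong to $Y^*(x)$. If $g_\sigma+\sigma\langle c,y\rangle$ is P{\L} along a sequence $\sigma\downarrow0$, then it is eventually $(\mu/2)$-P{\L} along that sequence, by Theorem \ref{thm:rigid}(i). Lemma \ref{lem:const} now forces
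\[
\langle c,y_1-y_2\rangle=f(x,y_2)-f(x,y_1).
\]
This confines $c$ to an affine hyperplane, which proves (a)$\Rightarrow$(c) and the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exp}}\label{sec:exp}
We build a sublevel set containing a short loop that can be contracted only by sweeping out exponential area. The construction uses the solenoid map \cite{smale67}. Obtaining exponential filling area from repeated degree-two maps is a standard device in quantitative topology; see \cite{gromov} for background. The point here is to realize it with a small P{\L} condition number. In this subsection, constants depend only on $d$.

\begin{proof}
\emph{Step 1: a doubling map.} In $\sR^{d-1}=\mathbb C\times\sR\times\sR^{d-4}$, let $\mathcal C$ be the unit circle of the first factor. Let $A$ and $A'$ be its open tubular neighborhoods of radii $1/2$ and $1/4$. The curve
\[
s\mapsto\bigl((1+\tfrac18\cos s)e^{2is},\ \tfrac18\sin s,\ 0\bigr)
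\]
lies in $A'$, winds around it twice, and is unknotted, being a $(2,1)$ torus curve. First shrink $A$ towards $\mathcal C$, and then move $\mathcal C$ onto this curve. By the isotopy extension theorem \cite[Chapter 8]{hirsch}, we obtain a compactly supported smooth isotopy $(\phi_s)_{s\in[0,1]}$ of $\sR^{d-1}$ with $\phi_0=\mathrm{id}$, such that $\phi:=\phi_1$ maps $A$ into $A'$ and doubles winding numbers.

Fix a smooth $\beta:\sR^{d-1}\to[0,1]$ that equals $0$ on $A'$ and $1$ outside $A$. Outside $A'$ we have $\beta\circ\phi^{-1}=1$, so
\begin{equation}\label{eq:mono}
\beta\circ\phi^{-1}\ge\beta\quad\text{everywhere}.
\end{equation}
Fix also a smooth nondecreasing $\eta:\sR\to[0,1]$ that equals $0$ near $(-\infty,0]$ and $1$ near $[1,\infty)$.

\emph{Step 2: the function.} Let $n\ge1$ be an integer, $R=3n+2$, and $t_j=n+2+2j$. For $y=(y_1,y'')\in\sR\times\sR^{d-1}$, use the coordinates $t=\|y\|$ and $z=ny''/y_1$ on $\{y_1>0\}$. Define a function $U$ and a map $\Pi$ as follows, where $0\le j<n$ and $s\in[0,1]$:
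\[
\begin{array}{c|c|c}
t&U&\Pi\\\hline
t\le t_0&\eta(t-n)\beta(z)&z\\
t=t_j+s&(1-\eta(s))\beta(z)+\eta(s)\beta(\phi^{-1}(z))&\phi^j(z)\\
t=t_j+1+s&\beta\bigl(\phi_{1-\eta(s)}^{-1}(z)\bigr)&\phi^{j+1}\bigl(\phi_{1-\eta(s)}^{-1}(z)\bigr)\\
t\ge t_n=R&\beta(z)&\phi^n(z)
\end{array}
\]
Here $\phi^j$ is the $j$th iterate of $\phi$. The formulas agree near each interface. For large $\|z\|$ they give $U=\eta(t-n)$, and we use this value on $\{y_1\le0\}$. Thus $U$ is smooth on $\sR^d$. Put
\[
r:=t+RU,\qquad h:=r^2/2 .
\]
Since $h=\|y\|^2/2$ for $t\le n$, the function $h$ is smooth, and its only minimizer is the origin.

In the first, second and fourth rows, $U$ is nondecreasing along rays, by \eqref{eq:mono}. The same holds on $\{y_1\le0\}$. In these regions $\|\nabla r\|\ge1$. In the third row, $U$ is constant along the curves $z=\phi_{1-\eta(s)}(z_0)$, so $r$ increases at unit rate along them. These curves have bounded speed in $\sR^d$, because $\|\partial_ty\|=1$ and $\|\partial_zy\|\le t/n\le5$ for $t\le R$. Hence $\|\nabla r\|\ge c_0$ away from the origin, with $c_0>0$ independent of $n$. Thus $h$ is $c_0^2$-P{\L}.

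For $t\ge n$ and $z$ in a fixed compact set, we have $\|\D^kz\|\le Cn/t^k$ for $k=1,2,3$. Since $U$ depends only on $z$ when $t\ge R$, this yields $\|\D^kU\|\le C(n/t)^k$ for all $t\ge n$. There we obtain
\[
r\le6t,\qquad\|\nabla r\|\le Cn,\qquad\|\D^2r\|+\|\D^3r\|\le Cn^2/t .
\]
Therefore $\|\D^2h\|+\|\D^3h\|\le Cn^2$ on $\sR^d$.

\emph{Step 3: the filling area.} The sublevel set $\Omega=\{r\le R\}$ is contained in the open set $O=\{U<1\}$. It contains the loop $\gamma$ given by $t=R$ and $z=(e^{is},0,0)$, $s\in[0,2\pi]$, whose speed is at most $5$.

At a point of $O$ with $t\ge n+1$, we have $y_1>0$ and $\Pi\in A$. This follows in each row from \eqref{eq:mono} and $\phi(A)\subset A$. Let $\alpha$ be the closed angular one-form on $A$, normalized by $\int_{\mathcal C}\alpha=1$. Then
\[
\omega:=\eta(t-n-1)\,\Pi^*\alpha,
\]
extended by zero to $t\le n+1$, is a smooth one-form on $O$, and $\int_\gamma\omega=2^n$. Its differential is supported in $\{n+1\le t\le n+2\}$, where $\Pi=z$. Hence $\|d\omega\|\le C$.

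Let $G(s,\lambda)$ be a Lipschitz homotopy of loops in $\Omega$, from $\gamma$ to a loop in $\{t\le n\}$. Stokes' theorem, which extends to Lipschitz maps by mollification, gives
\begin{equation}\label{eq:area}
2^n\le C\iint\|\partial_sG\|\,\|\partial_\lambda G\|\,ds\,d\lambda .
\end{equation}

\emph{Step 4: convexity would give a small area.} In case (i), let $K$ be the distortion of $\Psi$. The set $\Psi^{-1}(\Omega)$ is convex, so
\[
G(s,\lambda)=\Psi\bigl((1-\lambda)\Psi^{-1}(\gamma(s))+\lambda\Psi^{-1}(0)\bigr),\qquad\lambda\in[0,1],
\]
stays in $\Omega$. It satisfies $\|\partial_sG\|\le5K$ and $\|\partial_\lambda G\|\le KR$.

In case (ii), let $G(s,\cdot)$ be the negative $\mathfrak m$-gradient flow of $h$ started at $\gamma(s)$. It stays in $\Omega$. By geodesic convexity, $\|\partial_sG\|_{\mathfrak m}$ is nonincreasing in $\lambda$, so $\|\partial_sG\|\le5K$. In the metric $\mathfrak m$, the function $h$ is $(c_0/K)^2$-P{\L}. As in Lemma \ref{lem:flow}, each trajectory has length at most $KR/c_0$, and the whole loop enters $\{t\le n\}$ in finite time.

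In both cases \eqref{eq:area} yields $2^n\le CK^2n$. The function $h/c_0^2$ is $1$-P{\L}, with gradient and Hessian Lipschitz constants at most $C_1n^2$. Choosing $n=\lfloor\sqrt{\kappa/C_1}\rfloor$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:curve}}\label{sec:curve}
The solution set will be a smooth curve that looks like a snowflake at large scales. We use lacunary series and a smoothed version of a classical extension formula for conformal maps; see \cite{pommerenke} for these tools.

\begin{proof}
\emph{Step 1: a diffeomorphism of the plane.} Identify $\sR^2$ with $\mathbb C$. For a small constant $a>0$ and $\im\zeta>0$, define
\[
b(\zeta):=a\sum_{j\ge0}\bigl(1-e^{i\zeta/2^j}\bigr).
\]
The series converges locally uniformly, since $|1-e^{iw}|\le|w|$ when $\im w\ge0$. Moreover,
\begin{equation}\label{eq:bloch}
\re b\ge0,\qquad|b^{(k)}(\zeta)|\le a\sum_{j\ge0}2^{-jk}e^{-\im\zeta/2^j}\le C_ka(\im\zeta)^{-k}\quad(k\ge1).
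\end{equation}
Let $\Gamma$ be a primitive of $e^b$. For $(s,t)\in\sR^2$, put $\langle t\rangle=\sqrt{1+t^2}$, $\zeta=s+i\langle t\rangle$, and
\[
\Xi(s,t):=\Gamma(\zeta)+i(t-\langle t\rangle)e^{b(\zeta)} .
\]
Differentiation gives
\[
\partial_s\Xi=e^b\bigl(1+i(t-\langle t\rangle)b'\bigr),\qquad\partial_t\Xi=ie^b\Bigl(1+i\frac t{\langle t\rangle}(t-\langle t\rangle)b'\Bigr).
\]
Regarding $e^b$ as a real linear map, we can therefore write
\[
\D\Xi=e^b(I+E_1),\qquad\nabla\bigl(te^{\re b}\bigr)=e^{\re b}\bigl((0,1)^\top+E_2\bigr).
\]
By \eqref{eq:bloch}, $\|\D^kE_1\|+\|\D^kE_2\|\le C_ka\langle t\rangle^{-k}$ for every $k\ge0$. Fix $a$ so that $\|E_1\|,\|E_2\|\le1/4$. Since $\re b\ge0$, we have $\|(\D\Xi)^{-1}\|\le4/3$. By Hadamard's global inverse function theorem, $\Xi$ is a diffeomorphism of $\sR^2$.

\emph{Step 2: the bilevel problem.} Define $\delta$ by $\delta(\Xi(s,t))=te^{\re b(\zeta)}$. Then
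\[
(\nabla\delta)\circ\Xi=e^{i\im b}(I+E_1)^{-\top}\bigl((0,1)^\top+E_2\bigr),
\]
so $1/2\le\|\nabla\delta\|\le2$. The $k$th derivatives of this expression in $(s,t)$ are $\mathcal O(\langle t\rangle^{-k})$, and those of $(\D\Xi)^{-1}$ are $\mathcal O(e^{-\re b}\langle t\rangle^{-k})$. Let $w:=\langle t\rangle e^{\re b}$, and note that $w\ge\max\{1,|\delta|\}$. The chain rule gives
\[
\|\D^2\delta\|\le C/w,\qquad\|\D^3\delta\|\le C/w^2 .
\]
It follows that
\[
g(x,y):=\tfrac12\delta(y-x)^2,\qquad f(x,y):=\sin\delta(y-x)
\]
satisfy Assumption \ref{ass:basic}(ii)--(iii). For $\sigma\in[0,1/2]$, the scalar function $v\mapsto v^2/2+\sigma\sin v$ is $(1/2)$-strongly convex. Since $\|\nabla\delta\|\ge1/2$, each $g_\sigma(x,\cdot)$ is $(1/8)$-P{\L}. The set $Y^*(x)$ is a translate of the curve $S=\Xi(\sR\times\{0\})$.

\emph{Step 3: arcs are much longer than chords.} Let $J\ge1$ be an integer and $P=2\pi2^J$. For $|\zeta|\le2P$, the terms of $b$ with $j>J$ sum to $\mathcal O(1)$. Hence
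\[
\re b(\zeta)=aJ-aX(\zeta)+\mathcal O(1),\qquad X(\zeta):=\re\sum_{j=0}^Je^{i\zeta/2^j}.
\]
Consider the polygonal path $i\to iP\to P+iP\to P+i$. On its vertical sides every term of $X$ is positive, and on its top side $|X|\le1$. Thus $|e^b|\le Ce^{aJ}$ along this path, and
\begin{equation}\label{eq:chord}
|\Xi(P,0)-\Xi(0,0)|\le CPe^{aJ}.
\end{equation}

On the other hand, $X(s+i)=\sum_{j=0}^Je^{-2^{-j}}\cos(s/2^j)$ has mean zero on $[0,P]$ and mean square at least $cJ$. The $L^1$ and $L^2$ means of a trigonometric polynomial with dyadic frequencies are comparable, with an absolute constant \cite[Chapter V, \S8]{zygmund}. Hence the negative part of $X(s+i)$ has mean at least $c\sqrt J$. Using $e^{-aX}\ge a\max\{-X,0\}$, we obtain
\begin{equation}\label{eq:arc}
\int_0^P|\partial_s\Xi(s,0)|\,ds\ge ce^{aJ}\int_0^Pe^{-aX(s+i)}\,ds\ge c\sqrt J\,Pe^{aJ}.
\end{equation}

Suppose that $g(x,\Psi(\cdot))$ is quasi-convex for a map $\Psi$ of distortion $K$. Then $\Psi^{-1}(Y^*(x))$ is convex. Any two points of $S$ are therefore joined within $S$ by a path of length at most $K$ times their distance. Such a path covers the arc between the two points, because $S$ is homeomorphic to a line. By \eqref{eq:chord} and \eqref{eq:arc}, $K\ge c\sqrt J$ for every $J$, which is impossible.
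\end{proof}

\section{Conclusion and Future Work}
Under the standard smoothness conditions, the uniform P{\L} condition says that penalizing the lower level amounts to changing its coordinates. Outside dimension five, its stable instances are exactly the problems that are strongly convex in bi-Lipschitz coordinates. Those coordinates can be exponentially distorted, so guarantees that are polynomial in the P{\L} condition number go well beyond what convexification provides. Instances with non-unique minimizers are destroyed by almost every linear perturbation of the upper level, and they need not be convexifiable at all.

Several questions remain open: (1) Theorem \ref{thm:normal} in dimension five; (2) an explicit upper bound on $K(d,\Lambda)$, which our compactness argument does not supply; (3) whether the maps in Corollary \ref{cor:stable}, which are constructed separately for each $x$, can be chosen jointly Lipschitz in $(x,u)$ with uniform bounds; and (4) whether a P{\L} function with Lipschitz gradient and Hessian and a manifold of minimizers is always, up to a constant, a least-squares loss with a uniformly well-conditioned tangent kernel.

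\begin{thebibliography}{99}\small
\bibitem{bennejma} A.~Ben Nejma. Polyak--{\L}ojasiewicz inequality is essentially no more general than strong convexity for $C^2$ functions. Preprint, 2025.
\bibitem{boumal} N.~Boumal, C.~Criscitiello, and Q.~Rebjock. Smooth, globally Polyak--{\L}ojasiewicz functions are nonlinear least-squares. Preprint, 2026.
\bibitem{cerf68} J.~Cerf. \emph{Sur les diff\'eomorphismes de la sph\`ere de dimension trois ($\Gamma_4=0$)}. Lecture Notes in Math.\ 53, Springer, 1968.
\bibitem{cerf70} J.~Cerf. La stratification naturelle des espaces de fonctions diff\'erentiables r\'eelles et le th\'eor\`eme de la pseudo-isotopie. \emph{Publ. Math. IH\'ES}, 39, 1970.
\bibitem{chen} L.~Chen, J.~Xu, and J.~Zhang. On finding small hyper-gradients in bilevel optimization: Hardness results and improved analysis. \emph{COLT}, 2024.
\bibitem{criscitiello} C.~Criscitiello, Q.~Rebjock, and N.~Boumal. If a smooth function is globally P{\L} and coercive, then it has a unique minimizer. Online note, 2025.
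\bibitem{fatkhullin} I.~Fatkhullin, N.~He, and Y.~Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.
\bibitem{franceschi} L.~Franceschi, P.~Frasconi, S.~Salzo, R.~Grazzi, and M.~Pontil. Bilevel programming for hyperparameter optimization and meta-learning. \emph{ICML}, 2018.
\bibitem{ghadimi} S.~Ghadimi and M.~Wang. Approximation methods for bilevel programming. arXiv:1802.02246.
\bibitem{gromov} M.~Gromov. \emph{Metric Structures for Riemannian and Non-Riemannian Spaces}. Birkh\"auser, 1999.
\bibitem{grune} L.~Gr\"une, E.~D. Sontag, and F.~R. Wirth. Asymptotic stability equals exponential stability, and ISS equals finite energy gain---if you twist your eyes. \emph{Systems Control Lett.}, 38, 1999.
\bibitem{hirsch} M.~W. Hirsch. \emph{Differential Topology}. Springer, 1976.
\bibitem{karimi} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. \emph{ECML PKDD}, 2016.
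\bibitem{km} M.~A. Kervaire and J.~W. Milnor. Groups of homotopy spheres: I. \emph{Ann. of Math.}, 77, 1963.
\bibitem{kwon} J.~Kwon, D.~Kwon, S.~Wright, and R.~Nowak. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. \emph{ICLR}, 2024.
\bibitem{liu} C.~Liu, L.~Zhu, and M.~Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. \emph{Appl. Comput. Harmon. Anal.}, 59, 2022.
\bibitem{morgan} J.~Morgan and G.~Tian. \emph{Ricci Flow and the Poincar\'e Conjecture}. AMS, 2007.
\bibitem{moser} J.~Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.}, 120, 1965.
\bibitem{otto} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173, 2000.
\bibitem{pommerenke} C.~Pommerenke. \emph{Boundary Behaviour of Conformal Maps}. Springer, 1992.
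\bibitem{rebjock} Q.~Rebjock and N.~Boumal. Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions. \emph{Math. Program.}, 2024.
\bibitem{shi} X.~Shi, Y.~Du, R.~Xiao, M.-C. Yue, and R.~Jiang. An adaptive algorithm for nonconvex bilevel optimization under the uniform Polyak--{\L}ojasiewicz condition. arXiv:2512.24291.
\bibitem{smale59} S.~Smale. Diffeomorphisms of the 2-sphere. \emph{Proc. Amer. Math. Soc.}, 10, 1959.
\bibitem{smale62} S.~Smale. On the structure of manifolds. \emph{Amer. J. Math.}, 84, 1962.
\bibitem{smale67} S.~Smale. Differentiable dynamical systems. \emph{Bull. Amer. Math. Soc.}, 73, 1967.
\bibitem{tukia} P.~Tukia and J.~V\"ais\"al\"a. Quasiconformal extension from dimension $n$ to $n+1$. \emph{Ann. of Math.}, 115, 1982.
\bibitem{wedin} P.-{\AA}. Wedin. Perturbation theory for pseudo-inverses. \emph{BIT}, 13, 1973.
\bibitem{zygmund} A.~Zygmund. \emph{Trigonometric Series}, Vol.~I. Cambridge University Press, 1959.
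\end{thebibliography}
\end{document}
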